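\documentclass[11pt,letterpaper,onecolumn]{quantumarticle}
\pdfoutput=1
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{physics}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sdyad}[1]{|#1\rangle\!\rangle\langle\!\langle #1|}

\begin{document}

\title{Adaptive measurements on virtual nodes of constant size match global 2-designs in quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $n$ qubits are split into $M$ separately measured nodes, the known guarantee for projected least-squares tomography is about $2^M$ times worse than for a global 2-design. We replace this factor by a constant while never measuring more than a constant number of qubits jointly. The protocol needs two resources: the qubits are regrouped into new nodes from copy to copy, and the measurements depend on earlier outcomes, within a copy and between copies. With $d=2^n$, it estimates every rank-$r$ state to trace-norm error $\epsilon$ from $\mathcal{O}(\min\{ndr^2/\epsilon^2,\ dr^2/\epsilon^2+n^4d\})$ copies. For small $\epsilon$ and $r/\epsilon\geq n^2$, this is optimal among all single-copy protocols. We also determine how much regrouping is needed. If each node consists of at most $k$ out of $\lambda k$ consecutive qubits on a line, with $k$ and $\lambda$ above absolute constants, the optimal overhead for arbitrary states and small $\epsilon$ is $\exp(n\lambda^{-\Theta(k)})$, up to constant factors. The results are asymptotic and concern the number of copies only: the constants are enormous, measurements are noiseless, and classical computation is not counted.
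\end{abstract}

\maketitle

\section{Introduction}

Large quantum computers are expected to be assembled from small parts \cite{Knorzer}. Even on a single chip, a joint measurement is reliable only when it involves few qubits. A characterization protocol should therefore entangle as few qubits at a time as it can. It is then important to know whether this restriction has a statistical price.

For state tomography the two extreme cases are well understood. Let $\rho$ be a state of rank $r$ on $n$ qubits, let $d=2^n$, and measure one copy at a time. With global measurements, $\mathcal{O}(dr^2/\epsilon^2)$ copies give trace-norm error $\epsilon$ \cite{KRT,Guta}, and any 2-design achieves this up to a factor $\log d$ \cite{Guta}. No adaptive single-copy protocol does better \cite{Chen,NayakZhou}. With single-qubit measurements, arbitrary states cost about $10^n/\epsilon^2$ copies instead of $8^n/\epsilon^2$ \cite{Acharya1,Acharya2}, although pure states can be learned almost optimally \cite{Grewal}.

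M\"attig-V\'asquez, Delgado and Pereira \cite{MDP} studied the intermediate case. They split the qubits into $M$ nodes, measure a 2-design on each, and bound the cost of projected least squares (PLS) by $\mathcal{O}(2^Mdr^2\log(d)/\epsilon^2)$. They also propose dividing one device into small \emph{virtual} nodes. For nodes of bounded size, however, the factor $2^M$ is exponential in $n$. Cho and Kim \cite{ChoKim} attain the optimal full-rank rate with nodes of $\mathcal{O}(\log n)$ qubits. For general rank they obtain $\mathcal{O}(dr^2\log(d)/\epsilon^2)$ with two staggered layers of such blocks. That circuit connects all $n$ qubits, and their bound also acquires a factor of two for every disconnected region. Measurements on small blocks have been studied for classical shadows as well \cite{Ippoliti}. These works leave open whether joint measurements of bounded size can reach the global rate at every rank and accuracy.

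Here we show that they can, provided that the nodes are redrawn for each copy and the measurements are adaptive. Our protocol never measures more than a constant number $k_0$ of qubits together, and its nodes are linked only by classical feed-forward. It matches the guarantee of a global 2-design for all $r$ and $\epsilon$. When $r/\epsilon\geq n^2$ it also removes the logarithm, and for small $\epsilon$ it is then optimal among all single-copy protocols. Both statements follow from a bound in operator norm that holds for every state.

We then quantify the regrouping. Place the qubits on a line, and let a node be any set of at most $k$ out of $\lambda k$ consecutive qubits. For $k$ and $\lambda$ above absolute constants, the factor that replaces $2^M$ is at most $\exp(n\lambda^{-k/2048})$ at every rank. For arbitrary states and small $\epsilon$, every single-copy protocol on these nodes loses at least $\exp(n\lambda^{-12k})$. Both bounds hold up to absolute constant factors. The exponential cost thus disappears when $k\log\lambda$ reaches the order of $\log n$.

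The main step is an unbiased single-shot estimator $X$ with $\Tr(\omega X^2)=\mathcal{O}(d)$ for \emph{every} outcome, where $\omega$ is a state of our choice. Measuring node after node normally loses a constant factor per node. We use node measurements that lose nothing but are biased. They are built from a quantum code, so that the biases of different nodes almost cancel when the node is drawn at random. The remaining bias is estimated recursively. The idea of choosing each local basis by feed-forward, so that a given operator has constant diagonal, comes from local state discrimination \cite{Walgate} and has been used for certification \cite{GHO}. We choose $\omega$ by matrix multiplicative weights \cite{AroraKale}, and our lower bound follows the scheme of \cite{Acharya2}.

The results concern scaling. The proof gives $k_0=2^{139}$ and even larger prefactors, which we have not tried to reduce. We assume noiseless measurements and do not bound the classical computation.

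\section{Tomographic Protocol}

Label the qubits $1,\dots,n$ and fix positive integers $k$ and $\lambda$. A \emph{node} is a set of at most $k$ qubits contained in $\lambda k$ consecutive positions. If $\lambda k\geq n$, only the size of a node is restricted.

A \emph{$(k,\lambda)$-measurement} acts on one copy of the state in a sequence of steps. Each step selects a node of qubits that have not yet been measured, measures it with a positive operator-valued measure (POVM), and discards it. The node and the POVM may depend on random choices and on earlier outcomes. All outcome sets are finite. We write $x$ for the complete classical record and $E_x$ for its effect. Each $E_x$ is a tensor product of operators on at most $k$ qubits.

An \emph{estimator} for this measurement assigns a Hermitian matrix $X_x$ to each record, in such a way that
\begin{align}
    \sum_x \Tr(E_x\rho)\,X_x=\rho \qquad\text{for every state }\rho. \label{eq:unbiased}
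\end{align}
We denote Schatten norms by $\norm{\cdot}_p$. The $d\times d$ matrices form a Hilbert space with $\langle X,Y\rangle=\Tr(X^\dagger Y)$, and $\sdyad{X}$ denotes the map $Y\mapsto\langle X,Y\rangle X$. Throughout the paper,
\begin{align}
    k_0=2^{139},\qquad \lambda_0=2^{1043},\qquad \Gamma=\exp\left(n\lambda^{-k/2048}\right).
\end{align}

\begin{proposition}\label{prop:shot}
There is an absolute constant $C_0\geq1$ with the following property. Let $k\geq k_0$, $\lambda\geq\lambda_0$ and $V=C_0\Gamma d$. Let $\omega$ be a density operator on $\mathbb{C}^d$, and let $\Omega$ be a density operator on the space of $d\times d$ matrices. Then there is a $(k,\lambda)$-measurement with an estimator such that, for every record $x$,
\begin{align}
    \Tr(\omega X_x^2)\leq V,\qquad \Tr(X_x^2)\leq dV,\qquad \langle X_x,\Omega X_x\rangle\leq \frac{V}{\sqrt d}. \label{eq:shot}
\end{align}
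\end{proposition}

The construction is given in Appendix \ref{ap:shot}. It sweeps the line from left to right and keeps a pool of unmeasured qubits. It usually draws a random node from the pool and measures it with a POVM that is balanced with respect to $\omega$, conditioned on the earlier outcomes. With small probability it switches to a correction, which restores Eq.~\eqref{eq:unbiased} exactly.

Proposition \ref{prop:shot} controls $X^2$ only in the direction $\omega$, whereas matrix concentration requires control in all directions. The first half of the protocol finds a mixture of measurements that provides it. Given an even number $N$ of copies of $\rho$, we proceed as follows.
\begin{enumerate}
    \item For $t=1,\dots,N/2$, form the density operators
    \begin{align}
        \omega_t\propto\exp\left(\frac{1}{dV}\sum_{i<t}X_i^2\right),\qquad
        \Omega_t\propto\exp\left(\frac{1}{dV}\sum_{i<t}\sdyad{X_i}\right). \label{eq:weights}
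    \end{align}
    Let $\mathcal{M}_t$ be the measurement and estimator that Proposition \ref{prop:shot} assigns to $(\omega_t,\Omega_t)$. Apply $\mathcal{M}_t$ to a fresh copy and call the resulting matrix $X_t$.

    \item For each of the other $N/2$ copies, draw $t$ independently and uniformly from $\{1,\dots,N/2\}$ and apply $\mathcal{M}_t$. Let $\hat L$ be the average of the matrices obtained in this step.

    \item As in PLS tomography \cite{Guta,MDP}, output the closest density operator,
    \begin{align}
        \hat\rho=\argmin_{\sigma\geq0,\ \Tr\sigma=1}\norm*{\hat L-\sigma}_2 .
    \end{align}
\end{enumerate}
The protocol does not need to know the rank of $\rho$.

\section{Rigorous error bound}

\begin{theorem}\label{theo:main}
There is an absolute constant $C$ such that the following holds for all $n\geq1$, $k\geq k_0$, $\lambda\geq\lambda_0$, $0<\eta\leq1$ and every $n$-qubit state $\rho$.
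\begin{enumerate}
    \item[(i)] If $0<\delta\leq1/2$ and $N\geq C\,\Gamma d\log(d/\delta)/\eta^2$, then $\norm*{\hat L-\rho}_\infty\leq\eta$ with probability at least $1-\delta$.
    \item[(ii)] If $N\geq C\,\Gamma d/\eta^2+n^4d$, then $\norm*{\hat L-\rho}_\infty\leq\eta$ with probability at least $0.99$.
\end{enumerate}
Whenever $\norm*{\hat L-\rho}_\infty\leq\eta$ and $\rho$ has rank at most $r$, the output satisfies
\begin{align}
    \norm{\hat\rho-\rho}_2\leq2\sqrt r\,\eta,\qquad \norm{\hat\rho-\rho}_1\leq4r\eta. \label{eq:norms}
\end{align}
\end{theorem}

The proof is in Appendix \ref{ap:conc}. With $\eta=\epsilon/4r$, part (i) gives the sample complexity $\mathcal{O}(\Gamma dr^2\log(d/\delta)/\epsilon^2)$. This has the form of the bound in \cite{MDP}, with $\Gamma$ in place of $2^M$. Since $\Gamma\leq e$ as soon as $\lambda\geq n^{2048/k}$, we obtain our main conclusion.

\begin{corollary}\label{cor:constant}
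Let $k\geq k_0$ and $\lambda\geq\max\{\lambda_0,n^{2048/k}\}$; for example, let $k=k_0$ with no geometric restriction. For every $0<\epsilon\leq1$ and every state of rank at most $r$, the protocol achieves $\norm{\hat\rho-\rho}_1\leq\epsilon$ with probability at least $0.99$ using
\begin{align}
    N=\mathcal{O}\left(\min\left\{\frac{ndr^2}{\epsilon^2},\ \frac{dr^2}{\epsilon^2}+n^4d\right\}\right)
\end{align}
copies. The implied constant is absolute.
\end{corollary}

Nayak and Zhou \cite[Theorem 1.1]{NayakZhou} proved that, for $\epsilon$ below an absolute constant, every adaptive single-copy protocol needs $\Omega(dr^2/\epsilon^2)$ copies, even with global measurements. For such $\epsilon$, Corollary \ref{cor:constant} is optimal up to a constant when $r/\epsilon\geq n^2$, and up to a factor $\mathcal{O}(n)$ otherwise. Notice also that the nodes need not be spread over the whole line. For every $\alpha>0$, there is a constant node size for which nodes of diameter $\mathcal{O}(n^\alpha)$ suffice.

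\section{Cost of limited regrouping}

Adaptivity alone does not explain Corollary \ref{cor:constant}. If each qubit can belong to only a few different nodes of bounded size, the overhead is exponential in any geometry.

\begin{theorem}\label{theo:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mathcal{T}$ be a family of nonempty sets of at most $k$ qubits. Suppose that it contains all singletons and that each qubit lies in at most $F$ of its members. Consider a protocol that measures $N$ copies one at a time, each on disjoint nodes from $\mathcal{T}$, with arbitrary classical adaptivity within and between copies. If it estimates every $n$-qubit state to trace-norm error $\epsilon\leq\epsilon_0$ with probability at least $0.99$, then
\begin{align}
    N\geq c\,\frac{d^3}{\epsilon^2}\exp\left(\frac{n}{2k\,16^kF^2}\right).
\end{align}
\end{theorem}

The proof is in Appendix \ref{ap:lower}. For the nodes of a $(k,\lambda)$-measurement,
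\begin{align}
    F\leq\sum_{i\leq k}\binom{2\lambda k}{i}\leq(2e\lambda)^k,
\end{align}
so $2k\,16^kF^2\leq(128e^2\lambda^2)^k\leq\lambda^{12k}$ when $\lambda\geq2$. Combining this with Theorem \ref{theo:main}(ii) for $r=d$ gives a two-sided bound.

\begin{corollary}\label{cor:tradeoff}
Let $N_*$ be the least number of copies from which adaptively chosen $(k,\lambda)$-measurements estimate every $n$-qubit state to trace-norm error $\epsilon\leq\epsilon_0$ with probability $0.99$. For $k\geq k_0$ and $\lambda\geq\lambda_0$,
\begin{align}
    c\,\exp\left(n\lambda^{-12k}\right)\ \leq\ \frac{\epsilon^2N_*}{d^3}\ \leq\ C'\exp\left(n\lambda^{-k/2048}\right),
\end{align}
where $C'$ is an absolute constant. The lower bound holds for all $k\geq1$ and $\lambda\geq2$.
\end{corollary}

In this range, a bounded overhead requires $k\log\lambda\geq\frac1{12}\log n-\mathcal{O}(1)$, and $k\log\lambda\geq2048\log n$ is sufficient. In particular, for nodes of constant size the diameter must grow as a power of $n$, as it does in Corollary \ref{cor:constant}.

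\section{Entanglement estimation}

The estimate $\hat\rho$ also quantifies the entanglement across any cut $A|B$ of the qubits. The negativity is $\mathcal{N}(\rho)=(\norm*{\rho^{\top_B}}_1-1)/2$, where $\top_B$ is the partial transpose \cite{VidalWerner}.

\begin{corollary}
If $\rho$ has rank at most $r$ and $\norm*{\hat L-\rho}_\infty\leq\eta$, then $\abs{\mathcal{N}(\hat\rho)-\mathcal{N}(\rho)}\leq\sqrt{rd}\,\eta$ for every cut.
\end{corollary}

Indeed, partial transposition permutes matrix entries and so preserves $\norm{\cdot}_2$. Hence
\begin{align}
    \abs{\mathcal{N}(\hat\rho)-\mathcal{N}(\rho)}\leq\tfrac12\norm*{(\hat\rho-\rho)^{\top_B}}_1\leq\tfrac12\sqrt d\,\norm{\hat\rho-\rho}_2,
\end{align}
and Eq.~\eqref{eq:norms} applies.

We do not use the dimension-free bound $\frac12\norm{\hat\rho-\rho}_1$ stated in \cite[Theorem 2]{MDP}. It fails because partial transposition does not preserve the trace norm. For example, take $\rho=\dyad{00}$ and $\hat\rho=(1-t)\rho+t\Phi$, where $\Phi$ is maximally entangled of Schmidt rank four on local subspaces orthogonal to $\ket0$. Then $\frac12\norm{\hat\rho-\rho}_1=t$, but the negativities differ by $3t/2$.

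\section{Conclusions}

The statistical advantage of global measurements in single-copy tomography does not depend on entangling a growing number of qubits. With regrouping and classical adaptivity, nodes of constant size match the guarantee of a global 2-design at every rank. For small $\epsilon$ and $r/\epsilon\geq n^2$ they attain the optimal single-copy rate. What controls the overhead for arbitrary states is the combination $k\log\lambda$ of node size and freedom to regroup, rather than the number of nodes. The regrouping is physically necessary: hardware that is permanently divided into nodes of bounded size remains subject to Theorem \ref{theo:lower}.

Several questions remain. The smallest node size for which the rate of Corollary \ref{cor:constant} is attainable is at least two, by \cite{Acharya2}, and our upper bound on it is very crude. We do not know whether the additive term $n^4d$ can be removed. Our measurement takes about $n/k$ rounds of feed-forward, so it is not of constant depth, and it would be useful to reduce this number. Finally, an implementation would require moderate constants, a bound on the classical computation and an analysis of noise.

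\appendix

\section{Single-shot estimator}\label{ap:shot}

In this appendix we prove Proposition \ref{prop:shot}. Let $a=\lfloor k/256\rfloor$ and $B=2^{129}$, so that $a\geq k/512$ and $a\geq3B$. A $(256a,\lambda)$-measurement is also a $(k,\lambda)$-measurement. Until the last subsection we therefore assume
\begin{align}
    k=256a,\qquad\text{and we set}\qquad s=8a=k/32 .
\end{align}
A Pauli string is a tensor product $R$ of Pauli matrices and identities. Its weight $|R|$ is the size of its support, and $R_T$ is its restriction to a set $T$ of qubits.

\subsection{Targets and their cost}

For a set $Q$ of qubits, let $\mathcal{H}_Q$ be its Hilbert space and $\mathcal{B}_Q$ the space of operators on it. A \emph{target} on $Q$ is a linear map $u$ from $\mathcal{B}_Q$ to a finite-dimensional Hilbert space $\mathcal{K}$. We use the inner product $\langle u,w\rangle=\sum_Y\langle u(Y),w(Y)\rangle$, where $Y$ runs over an orthonormal basis of $\mathcal{B}_Q$, and the associated norm $\norm u$.

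The \emph{cost} $\nu(u)$ is the infimum of $\max_x\norm{v_x}$ over all $(k,\lambda)$-measurements $\{E_x\}$ of $Q$ and all vectors $v_x\in\mathcal{K}$ such that
\begin{align}
    u(Y)=\sum_x\Tr(E_xY)\,v_x\qquad\text{for all }Y\in\mathcal{B}_Q. \label{eq:cost}
\end{align}
If $Q$ is empty, then $\nu(u)=\norm u$. The cost is homogeneous and has two further properties.
\begin{enumerate}
    \item[(P1)] $\nu(u+w)\leq\nu(u)+\nu(w)$. Given two procedures with output bounds $b_1$ and $b_2$, run the $i$-th with probability $b_i/(b_1+b_2)$ and divide its output by that probability.
    \item[(P2)] Let $\{E_x\}$ be a POVM on a node $T\subseteq Q$, and let $u_x$ be targets on $Q\setminus T$ with values in $\mathcal{K}$. Then the target $D\otimes Y\mapsto\sum_x\Tr(E_xD)\,u_x(Y)$ costs at most $\max_x\nu(u_x)$. To see this, measure $T$ and run a procedure for $u_x$ on outcome $x$.
\end{enumerate}

For $D\in\mathcal{B}_T$, the \emph{slice} $u[D]$ is the target $Y\mapsto u(D\otimes Y)$ on $Q\setminus T$. We have $\sum_D\norm{u[D]}^2=\norm u^2$ when $D$ runs over an orthonormal basis. In particular $\norm{u[D]}\leq\norm D_2\norm u$.

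For $P\subseteq Q$, we say that $u$ has \emph{degree at most $j$ on $P$} if, after an isometric identification of $\mathcal{K}$ with the space of operators from $\mathcal{H}_Q$ to some Hilbert space $\mathcal{K}'$,
\begin{align}
    u(Y)=\sum_R A_R\,Y R. \label{eq:degree}
\end{align}
Here $A_R:\mathcal{H}_Q\to\mathcal{K}'$, and $R$ runs over Pauli strings of weight at most $j$ supported in $P$. Degree zero means $u(Y)=AY$. The identity $\sum_YYGY^\dagger=\Tr(G)\I$ shows that the terms in Eq.~\eqref{eq:degree} are mutually orthogonal and that
\begin{align}
    \norm u^2=2^{|Q|}\sum_R\Tr(A_R^\dagger A_R).
\end{align}

Slicing does not increase the degree. Indeed, let $\{\ket b\}$ be a basis of $\mathcal{H}_T$, and identify $Z:\mathcal{H}_Q\to\mathcal{K}'$ with the operator $\mathcal{H}_{Q\setminus T}\to\bigoplus_b\mathcal{K}'$ whose blocks are $Z(\ket b\otimes\I)$. The $b$-th block of $u[D](Y)$ is then
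\begin{align}
    \sum_RA_R\big(DR_T\ket b\otimes\I\big)\,Y\,R_{Q\setminus T}.
\end{align}
Thus $u[D]$ has degree at most $j$ on $P\setminus T$.

\subsection{A step with constant loss}

Any node can be measured at the price of a factor that does not depend on its size. This is a vector-valued dual form of the fourth-moment argument of \cite{AmbainisEmerson,LancienWinter}.

\begin{lemma}\label{lem:crude}
For every target $u$ on $Q$ and every nonempty node $T\subseteq Q$, there are slices $u_x$ on $Q\setminus T$ with $\norm{u_x}\leq6\norm u$ and $\nu(u)\leq\max_x\nu(u_x)$.
\end{lemma}

\begin{proof}
Let $q=2^{|T|}$. Choose a finitely supported random unit vector $x\in\mathcal{H}_T$ for which $\E\dyad x^{\otimes4}$ has its Haar value; one exists by Carath\'eodory's theorem. Then $E_x=q\,\Prob[x]\dyad x$ is a POVM. For Hermitian $H$ put $h^2=(\Tr H)^2+\Tr H^2$. We have $\abs{\Tr H^i}\leq h^i$ for all $i\geq1$. Expanding the Haar moments as sums over permutations gives
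\begin{align}
    \E\ev{H}{x}^2=\frac{h^2}{q(q+1)},\qquad
    \E\ev{H}{x}^4\leq\frac{24h^4}{q^2(q+1)^2}.
\end{align}

Let $\mathcal{V}$ be the space of slices of $u$, and let $y:\mathcal{B}_T\to\mathcal{V}$ be any linear map. In real orthonormal coordinates, $f(x)=y(\dyad x)$ has entries $\ev{H_i}{x}$, with $H_i$ Hermitian and $\sum_i\Tr H_i^2=\norm y^2$. Hence $\E\norm f^2\geq\norm y^2/(q(q+1))$, and Minkowski's inequality gives $\E\norm f^4\leq24(\E\norm f^2)^2$. By H\"older's inequality,
\begin{align}
    \sum_x\norm{y(E_x)}=q\,\E\norm f\geq q\,\frac{(\E\norm f^2)^{3/2}}{(\E\norm f^4)^{1/2}}\geq\sqrt{\frac{q}{24(q+1)}}\,\norm y\geq\frac{\norm y}{6}.
\end{align}
The left side is the support function, evaluated at $y$, of the compact convex set of maps $D\mapsto\sum_x\Tr(E_xD)v_x$ with $v_x\in\mathcal{V}$ and $\norm{v_x}\leq1$. This set therefore contains the ball of radius $1/6$. The map $D\mapsto u[D]$ has norm $\norm u$, so $u[D]=\sum_x\Tr(E_xD)u_x$ for slices $u_x$ of norm at most $6\norm u$. Now apply (P2).
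\end{proof}

\subsection{Balanced measurements from a quantum code}

Call a unit vector $x$ on $k$ qubits \emph{uniform} if $\ev{S}{x}=0$ for every Pauli string $S$ with $1\leq|S|\leq2s$.

\begin{lemma}\label{lem:flat}
For every Hermitian $H$ on $k$ qubits, there is a finite POVM $\{\mu_x\dyad x\}$ in which every $x$ is uniform and satisfies $\ev{H}{x}=2^{-k}\Tr H$.
\end{lemma}

\begin{proof}
We start with the Gilbert--Varshamov argument \cite{CRSS}. Choose a uniformly random stabilizer group with $k-1$ independent generators. A fixed nonidentity Pauli string commutes with the whole group with probability $(2^{k+1}-1)/(4^k-1)\leq2^{1-k}$. The number of strings of weight at most $4s=k/8$ is at most $3^{k/8}2^{kh_2(1/8)}\leq2^{3k/4}$, where $h_2$ is the binary entropy. So we can fix a group with which no nonidentity string of weight at most $4s$ commutes.

Its joint eigenspaces $\mathcal{C}_e$ are two-dimensional; let $\Pi_e$ be their projectors. A string of weight between $1$ and $2s$ maps each $\mathcal{C}_f$ onto a different eigenspace. For given $e\neq f$, at most one such string maps $\mathcal{C}_f$ onto $\mathcal{C}_e$, since the product of two would commute with the group.

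We may assume $\Tr H=0$. Put $h_e=\Tr(H\Pi_e)/2$, so that $\sum_eh_e=0$. If $h_e=0$, choose an orthonormal basis of $\mathcal{C}_e$ in which $H$ has zero diagonal. Both vectors are uniform, and we give each of them weight one.

Now take any pair with $h_e>0>h_f$. Let $S$ be the string of weight at most $2s$ that maps $\mathcal{C}_f$ onto $\mathcal{C}_e$. If there is none, let $S$ be any unitary that does so. The compressions of $H-h_e\I$ and $SHS^\dagger-h_f\I$ to $\mathcal{C}_e$ are traceless Hermitian $2\times2$ matrices. A Bloch axis orthogonal to both gives an orthonormal basis $\phi_0,\phi_1$ of $\mathcal{C}_e$ in which both have zero diagonal. The vectors $\psi_i=S^\dagger\phi_{1-i}$ form an orthonormal basis of $\mathcal{C}_f$, and
\begin{align}
    \ev{H}{\phi_i}=h_e,\qquad\ev{H}{\psi_i}=h_f,\qquad\mel{\phi_i}{S}{\psi_i}=0.
\end{align}
Choose phases $\zeta_i$ such that $\zeta_i\mel{\phi_i}{H}{\psi_i}$ has zero real part. With $\alpha=\abs{h_f}/(h_e+\abs{h_f})$, define
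\begin{align}
    x_{i,\pm}=\sqrt\alpha\,\phi_i\pm\zeta_i\sqrt{1-\alpha}\,\psi_i .
\end{align}
These four vectors are uniform, and each has $H$-expectation $\alpha h_e+(1-\alpha)h_f=0$. Give each of them the weight $(h_e+\abs{h_f})/2Z$, where $Z=\sum_{h_e>0}h_e=\sum_{h_f<0}\abs{h_f}$. Their weighted projectors add up to $(\abs{h_f}\Pi_e+h_e\Pi_f)/Z$. Summing over all pairs gives $\sum_{h_e\neq0}\Pi_e$, which completes the POVM.
\end{proof}

\subsection{A step with small loss}

A random node can be measured almost without loss. The price is a small remainder of higher degree.

\begin{lemma}\label{lem:step}
Let $u$ be a target on $Q$ of degree at most $j$ on $P$. Let $T\subseteq P$ be a random node of size $k$ such that
\begin{align}
    \Prob\big[\,|T\cap J|\geq s\,\big]\leq p\qquad\text{for every }J\subseteq P\text{ with }|J|\leq j+k. \label{eq:spread}
\end{align}
Put $\beta=2^{k+2}\sqrt p$. Then
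\begin{align}
    \nu(u)\leq\max_{T,x}\nu(u_{T,x})+\nu(u'),
\end{align}
where $T$ ranges over possible values of the random node, each $u_{T,x}$ is a slice on $Q\setminus T$ with $\norm{u_{T,x}}\leq(1+\beta)\norm u$, and $u'$ is a target on $Q$ of degree at most $j+k$ on $P$ with $\norm{u'}\leq\beta\norm u$.
\end{lemma}

\begin{proof}
For a target $w$ of the form \eqref{eq:degree}, write $w=w_T^<+w_T^\geq$ according to whether $|R_T|<s$ or $|R_T|\geq s$. If $w$ has degree at most $j+k$ on $P$, orthogonality and Eq.~\eqref{eq:spread} give $\E\norm*{w_T^\geq}^2\leq p\norm w^2$. By Markov's inequality, $\norm*{u_T^\geq}^2\leq2p\norm u^2$ with probability at least $1/2$. From now on we condition $T$ on this event. Then, for every such $w$,
\begin{align}
    \norm*{u_T^\geq}\leq\sqrt{2p}\,\norm u\quad\text{always},\qquad \E\norm*{w_T^\geq}\leq\sqrt{2p}\,\norm w. \label{eq:high}
\end{align}
For each $T$, take the POVM of Lemma \ref{lem:flat} for
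\begin{align}
    H_T=\Tr_{Q\setminus T}\sum_{R:\,|R_T|<s}A_R^\dagger A_R .
\end{align}
Set $u_{T,x}=u[\,2^k\dyad x\,]$ and $\Pi_x=\dyad x\otimes\I$.

\emph{The slices.} Consider the corresponding slice of $u_T^<$. Its terms indexed by $R$ and $R'$ have inner product
\begin{align}
    4^k\,\ev{R'_TR_T}{x}\,\Tr\big(R'_{Q\setminus T}R_{Q\setminus T}\big)\,\Tr\big(A_R^\dagger A_{R'}\Pi_x\big).
\end{align}
The product $R'_TR_T$ has weight less than $2s$ and $x$ is uniform, so this vanishes unless $R=R'$. The squared norm of the slice is therefore
\begin{align}
    2^{|Q|+k}\ev{H_T}{x}=2^{|Q|}\Tr H_T=\norm*{u_T^<}^2 .
\end{align}
The slice of $u_T^\geq$ has norm at most $2^k\norm*{u_T^\geq}$. By Eq.~\eqref{eq:high}, $\norm{u_{T,x}}\leq(1+\beta)\norm u$.

\emph{The remainder.} Define
\begin{align}
    \mathcal{G}_T(Y)=2^k\sum_x\mu_x\Pi_xY\Pi_x,\qquad\mathcal{E}_T=\mathcal{G}_T-\mathrm{id},\qquad u'=-\E\,[u\circ\mathcal{E}_T].
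\end{align}
We have $u\circ\mathcal{G}_T(D\otimes Y)=\sum_x\mu_x\ev{D}{x}\,u_{T,x}(Y)$ and $u=\E\,[u\circ\mathcal{G}_T]+u'$. Properties (P1) and (P2) now give the stated inequality for $\nu(u)$.

Expand the right-hand projector in $\mathcal{G}_T$ as $\Pi_x=2^{-k}\sum_S\ev{S}{x}S$, with $S$ supported in $T$. The term $S=\I$ contributes exactly $Y$, because $\sum_x\mu_x\Pi_x=\I$. Uniformity removes the other terms of weight at most $2s$. Hence, for some operators $G_{T,S}$,
\begin{align}
    \mathcal{E}_T(Y)=\sum_{\mathrm{supp}\,S\subseteq T,\ |S|>2s}G_{T,S}\,YS. \label{eq:error}
\end{align}
In particular $u'$ has degree at most $j+k$ on $P$.

Left and right multiplication by $\Pi_x$ are commuting orthogonal projections of $\mathcal{B}_Q$. Their product is dominated by left multiplication, so $0\leq\mathcal{G}_T\leq2^k\,\mathrm{id}$. Thus $\mathcal{E}_T$ has operator norm at most $2^k$. By Eq.~\eqref{eq:error}, every Pauli string that occurs in $u_T^<\circ\mathcal{E}_T$ has weight at least $s$ on $T$. Taking $w=u'$, we obtain
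\begin{align}
    \abs{\langle w,u\circ\mathcal{E}_T\rangle}
    &=\abs{\langle w,u_T^\geq\circ\mathcal{E}_T\rangle+\langle w_T^\geq,u_T^<\circ\mathcal{E}_T\rangle}\nonumber\\
    &\leq2^k\left(\norm w\,\norm*{u_T^\geq}+\norm*{w_T^\geq}\,\norm u\right).
\end{align}
Averaging over $T$ with Eq.~\eqref{eq:high} gives $\norm{u'}^2\leq2^{k+1}\sqrt{2p}\,\norm{u'}\norm u\leq\beta\norm{u'}\norm u$.
\end{proof}

\subsection{Emptying a pool}

We apply Lemma \ref{lem:step} repeatedly, both to the slices and to the remainders. Once the degree is a fixed fraction of the number of qubits in the pool, the remainder is so small that we can afford Lemma \ref{lem:crude} on all of them. This is where $k$ must be large. Put $C_1=2^{6B+1}$.

\begin{lemma}\label{lem:pool}
Let $Q$ be the disjoint union of $P$ and $Q_0$, where $P$ consists of $km$ qubits within $\lambda k$ consecutive positions. Suppose that $\nu(w)\leq g_0\norm w$ for every target $w$ of degree zero on $Q_0$. Let $u$ be a target on $Q$.
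\begin{enumerate}
    \item[(i)] If $u$ has degree zero, then $\nu(u)\leq C_1g_0\norm u$.
    \item[(ii)] If $u$ has degree at most $k$ on $P$ and $m\geq B$, then $\nu(u)\leq C_1m^ag_0\norm u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For $1\leq i\leq m$, let $c(i,\ell)$ be the supremum of $\nu(u)/(g_0\norm u)$ over all $P'\subseteq P$ of size $ki$ and all nonzero targets $u$ on $P'\cup Q_0$ of degree at most $k\ell$ on $P'$. After $i$ applications of Lemma \ref{lem:crude}, only targets of degree zero on $Q_0$ remain. So
\begin{align}
    c(i,\ell)\leq6^i. \label{eq:fallback}
\end{align}

Suppose that $\theta:=B(\ell+1)/i\leq1$, and let $T$ be a uniformly random $k$-subset of $P'$. Equation \eqref{eq:spread} holds with $j=k\ell$ and $p=\binom ks((\ell+1)/i)^s$. Since $\binom ks\leq2^k$,
\begin{align}
    \beta\leq4^k\left(\frac{\ell+1}{i}\right)^{4a}=\left(\frac\theta2\right)^{4a},
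\end{align}
and Lemma \ref{lem:step} gives
\begin{align}
    c(i,\ell)\leq(1+\beta)\,c(i-1,\ell)+\beta\,c(i,\ell+1). \label{eq:recursion}
\end{align}
We claim that, for $0\leq\ell\leq i/B$,
\begin{align}
    c(i,\ell)\leq f(i,\ell):=C_1\,\frac{i}{i+1}\left(\frac{(i/B)^\ell}{\ell!}\right)^a. \label{eq:super}
\end{align}
The cases $\ell=0$ and $\ell=1$ with $i=m$ prove the lemma. We use induction on increasing $i$ and, for fixed $i$, on decreasing $\ell$.

First let $\ell=\lfloor i/B\rfloor$; this is the only case when $i<B$. For $\ell\geq1$ we have $\ell^\ell/\ell!\geq2^{\ell-1}$. Together with $a\geq3B$ and $i<B(\ell+1)$, this gives
\begin{align}
    f(i,\ell)\geq2^{6B}\,2^{3B(\ell-1)}=8^{B(\ell+1)}\geq6^i .
\end{align}
The same inequalities hold for $\ell=0$. So Eq.~\eqref{eq:super} follows from Eq.~\eqref{eq:fallback}.

For smaller $\ell$ we have $\theta\leq1$, and both terms on the right of Eq.~\eqref{eq:recursion} are covered by the induction hypothesis. Moreover,
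\begin{align}
    \frac{f(i-1,\ell)}{f(i,\ell)}=\left(1-\frac1{i^2}\right)\left(1-\frac1i\right)^{a\ell},\qquad\frac{f(i,\ell+1)}{f(i,\ell)}=\theta^{-a}.
\end{align}
Since $16^a\geq8B^2$, we have $\beta(1+\theta^{-a})\leq2\cdot16^{-a}\theta^{3a}\leq(\ell+1)^2/4i^2$. Therefore
\begin{align}
    \frac{c(i,\ell)}{f(i,\ell)}\leq\left(1-\frac1{i^2}\right)\left(1-\frac1i\right)^{a\ell}+\frac{(\ell+1)^2}{4i^2}.
\end{align}
For $\ell=0$ the right side is less than one. For $1\leq\ell<i$, the first term is at most $e^{-\ell/i}\leq1-\ell/2i$ and the second is at most $\ell/2i$. This proves Eq.~\eqref{eq:super}.
\end{proof}

\subsection{Moving the pool along the line}

Without a geometric restriction, one could put all the qubits in a single pool. In general we move a smaller pool from left to right, and empty it only when a remainder appears.

\begin{lemma}\label{lem:line}
If $\lambda\geq\lambda_0$, every target $u$ of degree zero on $\{1,\dots,n\}$ satisfies
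\begin{align}
    \nu(u)\leq6C_1\exp\left(\frac nk\,\lambda^{-a/4}\right)\norm u .
\end{align}
\end{lemma}

\begin{proof}
Let $m=\lfloor\lambda/65\rfloor$, so that $m\geq\max\{2^{1036},\sqrt\lambda\}$. The \emph{pool} $P$ of a set $Q$ consists of its $km$ leftmost qubits, or of all of $Q$ if there are fewer. When $|Q|\geq km$, a \emph{move} deletes a set $T$ consisting of the $s/2$ leftmost qubits and $k-s/2$ other qubits of the pool. Call $Q$ \emph{reachable} if it is obtained by zero or more moves from a final segment $\{i,\dots,n\}$, possibly empty.

If $Q$ is reachable, then $Q\setminus P$ is a final segment and hence reachable. The pool lies within $\lambda k$ consecutive positions, for the following reason. When a qubit enters the pool, the left end of $Q\setminus P$, taken to be $n+1$ if this set is empty, is at most $km$ positions to its right. That end advances by at most $k$ per move. The rank of the qubit within the pool falls by at least $s/2=k/64$ per move, so it survives fewer than $64m$ moves. The pool therefore spans at most $65km\leq\lambda k$ positions.

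Let $g(t)$ be the supremum of $\nu(u)/\norm u$ over nonzero targets of degree zero on reachable sets of size at most $t$. If $|Q|<km$, remove $|Q|\bmod k$ qubits with Lemma \ref{lem:crude} and apply Lemma \ref{lem:pool}(i) with $Q_0$ empty. This gives $g(t)\leq6C_1$ for $t<km$.

If $|Q|\geq km$, let $T$ be a uniformly random move. For $|J|\leq k$, the event $|T\cap J|\geq s$ requires at least $s/2$ of the randomly chosen qubits to lie in $J$. So Eq.~\eqref{eq:spread} holds with $j=0$ and $p=2^k(2/m)^{s/2}$, and then $\beta\leq2^{514a}m^{-2a}$. The slices in Lemma \ref{lem:step} have degree zero on reachable sets. The remainder is covered by Lemma \ref{lem:pool}(ii) with $Q_0=Q\setminus P$. Hence
\begin{align}
    \nu(u)\leq\big(1+\beta+\beta C_1m^a\big)\,g(|Q|-k)\,\norm u .
\end{align}
Since $2C_1\leq2^{4a}$,
\begin{align}
    \beta+\beta C_1m^a\leq\left(\frac{2^{518}}m\right)^a\leq m^{-a/2}\leq\lambda^{-a/4}.
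\end{align}
By induction, $g(t)\leq6C_1(1+\lambda^{-a/4})^{t/k}$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shot}}

Return to the original value of $k$, for which $a\geq k/512$. By Lemma \ref{lem:line}, every target of degree zero on $n$ qubits costs at most $6C_1\sqrt\Gamma$ times its norm. Applying Lemma \ref{lem:crude} to consecutive nodes shows that an arbitrary target costs at most $6^{\lceil n/256a\rceil}\leq6d^{1/4}$ times its norm.

Consider the target
\begin{align}
    u(Y)=(\omega+\I/d)^{1/2}\,Y\ \oplus\ d^{1/4}\,\Omega^{1/2}(Y).
\end{align}
The first summand has degree zero and norm $\sqrt{2d}$. The second has norm $d^{1/4}$. By (P1),
\begin{align}
    \nu(u)\leq6C_1\sqrt{2\Gamma d}+6\sqrt d<\sqrt V
\end{align}
if $C_0=(15C_1)^2$. So there are a $(k,\lambda)$-measurement and vectors $v_x$ that satisfy Eq.~\eqref{eq:cost} and $\norm{v_x}^2\leq V$.

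Project each $v_x$ onto the image under $u$ of the Hermitian matrices, orthogonally with respect to the real part of the inner product. The result is $u(X_x)$ for a Hermitian matrix $X_x$. For a state $\rho$ the coefficients $\Tr(E_x\rho)$ are real, so $\sum_x\Tr(E_x\rho)\,u(X_x)=u(\rho)$. Since $u$ is injective, Eq.~\eqref{eq:unbiased} follows. Finally,
\begin{align}
    \Tr(\omega X_x^2)+\frac1d\Tr(X_x^2)+\sqrt d\,\langle X_x,\Omega X_x\rangle=\norm{u(X_x)}^2\leq\norm{v_x}^2\leq V.
\end{align}
All three terms are nonnegative, which gives Eq.~\eqref{eq:shot}. \qed

\section{Concentration inequality}\label{ap:conc}

In this appendix we prove Theorem \ref{theo:main}. The first step of the protocol is analyzed with the following lemma. It combines the usual multiplicative-weights estimate \cite{AroraKale} with Tropp's supermartingale \cite{TroppFreedman}. We write $\E_{t-1}$ for the expectation conditioned on the first $t-1$ rounds.

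\begin{lemma}\label{lem:mmw}
Let $Z_1,\dots,Z_m$ be an adapted sequence of $q\times q$ matrices with $0\leq Z_t\leq\I$. Let $\sigma_t$ be the density operator proportional to $\exp(\sum_{i<t}Z_i)$, and suppose that $\Tr(\sigma_tZ_t)\leq\gamma$ always. Then, with probability at least $1-\delta$,
\begin{align}
    \Big\|\sum_t\E_{t-1}Z_t\Big\|_\infty\leq4m\gamma+4\log(q/\delta).
\end{align}
\end{lemma}

\begin{proof}
By the Golden--Thompson inequality and $e^{Z_t}\leq\I+2Z_t$, the quantity $\Tr\exp(\sum_{i\leq t}Z_i)$ grows by a factor of at most $1+2\gamma$ in each round. Hence $\norm*{\sum_tZ_t}_\infty\leq2m\gamma+\log q$.

Next, $e^{-Z_t}\leq\I-Z_t/2$ implies $\log\E_{t-1}e^{-Z_t}\leq-\frac12\E_{t-1}Z_t$. Lieb's concavity theorem gives $\E\Tr e^{H+Z}\leq\Tr e^{H+\log\E e^Z}$ for fixed Hermitian $H$ and random Hermitian $Z$. Therefore $\Tr\exp\sum_{i\leq t}(\frac12\E_{i-1}Z_i-Z_i)$ is a supermartingale with initial value $q$. By Markov's inequality, with probability at least $1-\delta$,
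\begin{align}
    \frac12\sum_t\E_{t-1}Z_t\leq\sum_tZ_t+\log(q/\delta)\,\I .
\end{align}
The two bounds together give the claim.
\end{proof}

Apply the lemma with $m=N/2$ to $Z_t=X_t^2/(dV)$ and to $Z_t=\sdyad{X_t}/(dV)$. By Eqs.~\eqref{eq:shot} and \eqref{eq:weights}, its hypotheses hold with $\gamma=1/d$ and $\gamma=d^{-3/2}$, respectively.

Conditioned on the first step, the matrices obtained in the second step are independent copies of a random matrix $X$. Its law is the average of the conditional laws of the $X_t$, and $\E X=\rho$. So, with probability at least $1-\delta/2$ over the first step,
\begin{align}
    \norm{\E X^2}_\infty\leq4V+\frac{8dV}{N}\log\frac{4d}\delta,\qquad
    \big\|\E\sdyad X\big\|_\infty\leq\frac{4V}{\sqrt d}+\frac{8dV}N\log\frac{4d^2}\delta. \label{eq:moments}
\end{align}
Fix such a first step. Then $S=\frac N2(\hat L-\rho)$ is a sum of independent centered Hermitian matrices, each of operator norm at most $b=2\sqrt{dV}$. Let $\sigma^2=\norm*{\E S^2}_\infty$, and let $v^2$ be the operator norm of the $d^2\times d^2$ covariance matrix of the entries of $S$. These two quantities are at most $N/2$ times the respective bounds in Eq.~\eqref{eq:moments}.

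\emph{Part (i).} Put $\tau=\log(d/\delta)>1$. The hypothesis implies $N\geq d\tau$, so $\sigma^2=\mathcal{O}(NV)$ and $b=\mathcal{O}(\sqrt{NV/\tau})$. The matrix Bernstein inequality \cite{TroppUser} states that
\begin{align}
    \Prob\big[\norm S_\infty\geq z\big]\leq2d\exp\left(-\frac{z^2/2}{\sigma^2+bz/3}\right).
\end{align}
The right side is at most $\delta/2$ when $z$ is a large enough constant times $\sqrt{NV\tau}$. Thus $\norm*{\hat L-\rho}_\infty=\mathcal{O}(\sqrt{V\tau/N})$ with probability at least $1-\delta$.

\emph{Part (ii).} Take $\delta=0.01$. Since $N\geq n^4d$ and $n^3=\mathcal{O}(\sqrt d)$,
\begin{align}
    \sigma=\mathcal{O}(\sqrt{NV}),\qquad v=\mathcal{O}(n^{-3/2}\sqrt{NV}),\qquad b=\mathcal{O}(n^{-2}\sqrt{NV}).
\end{align}
We use the inequality of Brailovskaya and van Handel \cite[Theorem 2.14]{BvH}, together with the bounds $\norm{S_{\rm free}}\leq2\sigma$ and $\sigma_*\leq v$ recorded in the same paper. It states that there is a universal constant $C_2$ such that, for all $t\geq0$, with probability at least $1-2de^{-t}$,
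\begin{align}
    \norm S_\infty\leq2\sigma+C_2\left(\sqrt{v\sigma}\,(\log d)^{3/4}+v\sqrt t+b^{1/3}\sigma^{2/3}t^{2/3}+bt\right).
\end{align}
For $t=\log(400d)=\mathcal{O}(n)$, every term is $\mathcal{O}(\sqrt{NV})$. Thus $\norm*{\hat L-\rho}_\infty=\mathcal{O}(\sqrt{V/N})$ with probability at least $0.99$. In both parts, substituting $V=C_0\Gamma d$ gives the stated sample size.

\emph{Projection.} Let $\Delta=\rho-\hat\rho$. It is traceless, and it has at most $r$ positive eigenvalues because $\Delta\leq\rho$. Hence $\norm\Delta_1\leq2\sqrt r\norm\Delta_2$. Since $\hat\rho$ is the projection of $\hat L$ onto a convex set containing $\rho$,
\begin{align}
    \norm\Delta_2^2\leq\langle\rho-\hat L,\Delta\rangle\leq\eta\norm\Delta_1\leq2\sqrt r\,\eta\norm\Delta_2 .
\end{align}
This proves Eq.~\eqref{eq:norms}. \qed

\section{Lower bound}\label{ap:lower}

In this appendix we prove Theorem \ref{theo:lower}. As in \cite{Acharya2}, we perturb the maximally mixed state along a set of Pauli strings to which all allowed measurements are insensitive. Put $\kappa=n/(2k\,16^kF^2)$.

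Splitting effects into rank-one operators can only help the protocol. We may thus assume that each copy is measured with a POVM $\{\mu_x\dyad x\}$ that depends on the earlier records. Here $\sum_x\mu_x=d$, and each unit vector $x$ is a product over some partition of the qubits into members of $\mathcal{T}$.

\subsection{Pauli strings that are rarely measured}

We claim that there is a set $\mathcal{S}$ of nonidentity Pauli strings such that, for every such $x$,
\begin{align}
    |\mathcal{S}|\geq d^2/2,\qquad\sum_{R\in\mathcal{S}}\ev{R}{x}^2\leq d\,e^{1-\kappa}. \label{eq:hidden}
\end{align}
For any unit vector, $\pi_x(R)=\ev{R}{x}^2/d$ is a probability distribution on Pauli strings. So if $\kappa<1$, we can take all nonidentity strings. Otherwise, define
\begin{align}
    Z(R)=\sum_{T\in\mathcal{T}}\left(4^{|T|}\,\mathbf{1}[R_T=\I]-1\right),\qquad\mathcal{S}=\{R:Z(R)<n/2\}.
\end{align}
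The identity is not in $\mathcal{S}$. Changing $R$ on one qubit changes $Z$ by at most $4^kF$. Under the uniform distribution $Z$ has mean zero, so McDiarmid's inequality gives $|\mathcal{S}|\geq(1-e^{-\kappa})d^2\geq d^2/2$.

Now draw $R$ from $\pi_x$, and let $\sigma_T$ be the reduced state of $x$ on $T$. Complementary reductions of a pure state have the same purity, so
\begin{align}
    \Prob[R_T=\I]=2^{-|T|}\Tr(\sigma_T^2)\geq4^{-|T|}.
\end{align}
Every term of $Z$ therefore has nonnegative mean. If $T$ is a block of the partition of $x$, its term has mean $2^{|T|}-1\geq|T|$. Hence $\E Z\geq n$. The restrictions of $R$ to the blocks are independent, and changing the block $T$ changes $Z$ by at most $|T|4^kF$. The squares of these bounds sum to at most $kn16^kF^2$. McDiarmid's inequality gives $\pi_x(\mathcal{S})\leq e^{-\kappa}$, which proves Eq.~\eqref{eq:hidden}.

\subsection{Reduction to estimating signs}

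For $\xi\in\{\pm1\}^{\mathcal{S}}$ let $W_\xi=\sum_{R\in\mathcal{S}}\xi_RR$. For a fixed unit vector $\phi$ and uniform $\xi$, Hoeffding's inequality gives $\Prob[\,\abs{\ev{W_\xi}{\phi}}>5d\,]\leq2e^{-25d/2}$. A union bound over a $1/4$-net of size at most $9^{2d}$ shows that
\begin{align}
    \Xi=\{\xi:\norm{W_\xi}_\infty\leq10d\}
\end{align}
has probability at least $0.99$. Let $\epsilon_0=1/40000$ and $\alpha=2000\epsilon\leq1/20$. For $\xi\in\Xi$, define the state
\begin{align}
    \rho_\xi=\frac\I d+\frac{\alpha W_\xi}{d^2}\ \geq\ \frac\I{2d}.
\end{align}
If $\xi,\xi'\in\Xi$ differ in $h$ places, then
\begin{align}
    \norm{\rho_\xi-\rho_{\xi'}}_1\geq\frac{\norm{\rho_\xi-\rho_{\xi'}}_2^2}{\norm{\rho_\xi-\rho_{\xi'}}_\infty}\geq\frac{4\alpha^2h/d^3}{20\alpha/d}=\frac{\alpha h}{5d^2}.
\end{align}
Let $\hat\xi\in\Xi$ index the state closest in trace norm to the output of the protocol. When the protocol succeeds on $\rho_\xi$, we have $\norm*{\rho_\xi-\rho_{\hat\xi}}_1\leq2\epsilon$, so $\hat\xi$ and $\xi$ differ in at most $d^2/200\leq0.01|\mathcal{S}|$ places. For every $\xi\in\Xi$, the expected fraction of wrong signs is therefore at most $0.02$.

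Draw $\xi$ and $R\in\mathcal{S}$ independently and uniformly, and let $\xi'$ be $\xi$ with the sign at $R$ reversed. The event $\mathcal{A}$ that $\xi,\xi'\in\Xi$ has probability at least $0.98$. On this event, let $\mathrm{TV}$ be the total variation distance between the laws of the full record under $\rho_\xi$ and $\rho_{\xi'}$, and let $\mathrm{KL}$ be the relative entropy of the first law with respect to the second. The two probabilities of guessing the sign at $R$ wrongly add up to at least $1-\mathrm{TV}$. Hence $\E[\mathbf{1}_{\mathcal{A}}\mathrm{TV}]\geq0.98-0.04$, and Pinsker's inequality gives
\begin{align}
    \E[\mathbf{1}_{\mathcal{A}}\mathrm{KL}]\geq2(0.94)^2>1. \label{eq:kl}
\end{align}

On the other hand, given the earlier records, the relative entropy contributed by one copy is at most its $\chi^2$-divergence,
\begin{align}
    \sum_x\mu_x\frac{\ev{(\rho_\xi-\rho_{\xi'})}{x}^2}{\ev{\rho_{\xi'}}{x}}\leq\frac{8\alpha^2}{d^3}\sum_x\mu_x\ev{R}{x}^2 .
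\end{align}
In the chain rule, the earlier records are distributed according to $\rho_\xi$, which does not depend on $R$. For each $\xi\in\Xi$ we can therefore average this bound over $R$ first. By Eq.~\eqref{eq:hidden} and $\sum_x\mu_x=d$,
\begin{align}
    \E[\mathbf{1}_{\mathcal{A}}\mathrm{KL}]\leq N\cdot\frac{8\alpha^2}{d^3}\cdot d\cdot\frac{d\,e^{1-\kappa}}{d^2/2}=\frac{16e\,\alpha^2N}{d^3e^\kappa}.
\end{align}
Comparing with Eq.~\eqref{eq:kl} gives $N\geq d^3e^\kappa/(16e\alpha^2)$, which is Theorem \ref{theo:lower}. \qed

\end{document}
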